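# Federated Learning Beyond Convexity: The Optimal Communication Cost of Training over D2D Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device-to-device (D2D) cooperation, cluster sampling, local training and compression all aim to reduce the communication cost of federated learning. We determine how far any combination of these techniques can go for smooth non-convex losses. Let $I$ devices in $N$ clusters hold $\beta$-smooth losses on $\mathbb R^d$, let $\Delta$ bound the initial optimality gap, and put $K=\beta\Delta/\varepsilon^2$. We prove that finding an $\varepsilon$-stationary point takes $\Theta(d\sqrt N K)$ uplink bits and $\Theta(d\sqrt I K)$ bits in total, whenever $K\gtrsim\sqrt I$ and $d\gtrsim\log^2K$. It also takes $\Theta(K)$ global aggregations, even if $\exp(cd/\log K)$ bits may be uploaded. The lower bounds hold for all randomized protocols, with unlimited local computation and a free downlink. One algorithm attains all three bounds simultaneously.

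## I. Introduction

In federated learning, edge devices train a common model by exchanging messages with a server, and uplink transmissions account for much of the energy and delay. Lin et al. [1] proposed two timescale hybrid federated learning (TT-HF) to lower this cost. In TT-HF, devices mix their models over D2D links inside clusters, and the server samples one device per cluster. They proved an $O(1/t)$ rate for strongly convex objectives, and observed energy savings experimentally when training a neural network.

This raises two questions: (i) how much communication is needed to train a non-convex model, and (ii) how much of the uplink cost can D2D links remove?

Oracle lower bounds do not settle these questions. A device knows its whole loss function. It can optimize that function for as long as it likes and encode the result in any way. We give an answer that allows for all such strategies and is tight up to constant factors.

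**Related Work:** Tsitsiklis and Luo [2] initiated the study of the bit complexity of optimization. For $n$ machines, Alistarh and Korhonen [3] proved a lower bound of order $nd$ times a logarithm, and also treated global minimization of non-convex functions. Ghadiri et al. [4] studied regression and linear programming. Arjevani and Shamir [5] proved convex round lower bounds under a structural assumption on the algorithm, and asked for multi-round bounds without one.

For non-convex losses, MARINA [6] finds a stationary point by uploading $O(nd+d\sqrt nK)$ real numbers. The available lower bounds are set in oracle models [7]–[9], or restrict the compressors and the form of the iterates [10], [11]. The basic $\Omega(K)$ query bound of Carmon et al. [7] also needs dimension polynomial in $K$, and faster methods exist in fixed dimension [12]. We know of no earlier bound for unrestricted protocols that gives the order $dK$, even for two devices.

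Our proof builds on the gated chain of [7], pointer chasing [13], and the difficulty of intersecting sparse random sets [14]. Embedding a path whose steps are checked by the players is an idea from communication lower bounds for local search and potential games [15], [16]. Our algorithm is a quantized, clustered form of recursive and nested variance reduction [6], [8], [17].

**Summary of Contributions:** We construct a chain of secret-shared pointers in which each step costs $n$ players $\Omega(nd)$ bits on average (Sec. III-A). We embed it in smooth losses that reuse the same coordinates throughout, with only a constant-factor loss in smoothness and initial gap (Sec. III-B). This gives tight bounds on uplink bits, total bits and aggregations (Sec. III-C). Finally, we derive the optimal communication energy and show that the $\Omega(K)$ query bound already holds in dimension $O(\log^2K)$ (Sec. IV).

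## II. System Model and Learning Architecture

### A. Edge Network Model

A server is connected to $I=Ns$ devices, partitioned into $N\ge2$ clusters of size $s$. Devices in the same cluster can exchange D2D messages. The lower bounds hold for every D2D topology. For the upper bound, each cluster has a *head* adjacent to its other members. The case $s=1$ is the star network.

A *protocol* is any measurable rule for exchanging bits, after which the server outputs a model. Shared randomness, local computation and the downlink are free. The bits sent so far determine who transmits next, and the server schedules the uplink, so silence carries no information.

In a *global aggregation*, the server broadcasts and any set of clusters reply with self-delimiting messages, without hearing one another. All costs are worst-case.

### B. Machine Learning Task

Device $i$ has complete knowledge of a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss is $F=\frac1I\sum_iF_i$.

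**Assumption 1.** Each $F_i$ is $\beta$-smooth, that is, $\nabla F_i$ is $\beta$-Lipschitz. Moreover, $F(0)-\inf F\le\Delta$ and $\|\nabla F_i(0)\|^2\le2\beta\Delta$.

The last two conditions hold, for example, for nonnegative losses with $F_i(0)\le\Delta$. We do not assume convexity or bounded gradient diversity.

**Definition 1.** An *$\varepsilon$-protocol* outputs $\hat w$ with $\|\nabla F(\hat w)\|\le\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumption 1. We write $K=\beta\Delta/\varepsilon^2$.

### C. Nested Cluster Sampling

Let $\mathcal Q_a(x)$ round each coordinate of $x$ randomly and without bias to a neighboring multiple of $a/\sqrt d$. Then $\|\mathcal Q_a(x)-x\|\le a$. All sampling below is uniform and with replacement.

**Algorithm 1.** Set $\gamma=\varepsilon/130$, $R=\lceil\beta\Delta/\gamma^2\rceil$, $\tau=\lceil\sqrt N\rceil$, $b=\lceil\sqrt s\rceil$ and $w^0=0$. For $k=0,\dots,R-1$:

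1. If $\tau b$ divides $k$, every device sends $\mathcal Q_{\tau b\gamma}(\nabla F_i(w^k))$ to its head. The head of cluster $c$ sets $\hat g_c$ to the mean of these messages.
2. If $\tau$ divides $k$ but $\tau b$ does not, each head samples $b$ of its devices. They send $\mathcal Q_{\tau\gamma}(\nabla F_i(w^k)-\nabla F_i(w^{k-\tau}))$, and the head adds the mean to $\hat g_c$.
3. If $\tau$ divides $k$, every head uploads $\mathcal Q_{\tau\gamma}(\hat g_c)$. The server sets $\hat g^k$ to the mean.
4. If $\tau$ does not divide $k$, the server samples $\tau$ devices. They send $\mathcal Q_\gamma(\nabla F_i(w^k)-\nabla F_i(w^{k-1}))$ through their heads. The server adds the mean to $\hat g^{k-1}$ to obtain $\hat g^k$.
5. The server broadcasts $w^{k+1}=w^k-\frac\gamma\beta\,\hat g^k/\|\hat g^k\|$, with $0/0=0$.

The output is a uniformly random one of $w^0,\dots,w^{R-1}$.

## III. Communication Analysis

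We first consider $n\ge2$ players who write on a common blackboard. The players will later be clusters or devices. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Bounding the Speed of Pointer Discovery

Take a complete binary tree of height $D\ge2$. Number its $T=2^{D+1}-1$ nodes in post-order and call them *stages*. Stage $t$ has a level $\ell(t)$, with the leaves at level $0$.

Each stage is assigned a *register* $j(t)$. At each level, the left children share one register and the right children share another. The root has its own register. This is the usual schedule for pebbling a binary tree. Define

$$m_t=\Big\lfloor\frac d{10}\max\Big\{2^{-\ell(t)},\frac1{D+1}\Big\}\Big\rfloor,\qquad M_t=\lceil e^{30m_t}\rceil,\qquad m_*=\min_tm_t,$$

and assume throughout that

$$e^{m_*}\ge100\,n^2Td.\tag{1}$$

Let $\rho=e^{-32}/6$. Fix public codewords $v_{t,u}$, for $u\in[M_t]$, in the unit ball of $\mathbb R^{m_t}$. Choose them so that all codewords belonging to the same register are more than $6\rho$ apart. This is possible because a maximal such packing has at least $e^{32m_t}\ge TM_t$ points.

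Set $u_1=1$, and draw the other *pointers* $u_t\in[M_t]$ independently and uniformly. Call $v_t=v_{t,u_t}$ the *true codeword* of stage $t$. A dummy stage $T+1$ reuses the codebook of stage $T$, with its own pointer.

Player $i$ holds a table with an entry $(A_i(t,u),x_i(t,u))\in\{0,1\}\times\mathbb R^{m_{t+1}}$ for every $t\le T$ and $u\in[M_t]$. The entries at $(t,u_t)$ are *planted*:

$$A_i(t,u_t)=1,\qquad x_i(t,u_t)=v_{t+1}+\sqrt{n/m_{t+1}}\,(\zeta_i-\bar\zeta).\tag{2}$$

Here $\zeta_1,\dots,\zeta_n$ are fresh independent standard Gaussian vectors with average $\bar\zeta$. The *shares* $x_i(t,u_t)$ therefore average to the next true codeword.

All other entries are independent *decoys*. In a decoy, $A_i(t,u)$ is Bernoulli with mean $e^{-20m_t}$. Independently, $x_i(t,u)$ has the marginal law of one share in (2), averaged over $u_{t+1}$.

**Lemma 1.** Let $U$ be uniform on $[M]$, indexing fixed points of the unit ball of $\mathbb R^m$. Share the point with index $U$ among $n$ players as in (2). Suppose that they write at most $(n-1)m$ bits, using private randomness. One specified player then forms a list of at most $\Lambda$ indices from what it knows. The list contains $U$ with probability at most $\Lambda e^{3m}/M$.

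The proof is in Appendix B. The next result shows that this cost must be paid at every stage.

**Proposition 1.** Consider a deterministic protocol with phases $k=2,\dots,T-1$. Phase $k$ consists of at most $(n-1)m_k$ blackboard bits, followed by one round of simultaneous messages. If the total length is at most $e^{m_*}/2$, then any function of the transcript equals $u_T$ with probability at most $0.1$.

*Sketch of Proof:* A transcript reveals appreciable information about only a short list of each player's entries. Until $u_k$ enters such a list, the planted entries of stage $k$ are almost independent of the transcript. Lemma 1 then keeps $u_{k+1}$ out of the lists for one more phase. Appendix C gives the full proof. ∎

### B. Embedding the Chain in Smooth Losses

A register $j$ of level $\ell$ occupies a block $a_j(y_j,z_j)$ of the model $w$, where $a_j=2^{\ell/2}$, $y_j\in\mathbb R$, and $z_j$ has the dimension of the register's codewords. The blocks use at most $0.6d+2(D+1)\le d$ coordinates, and the remaining coordinates are ignored. Informally, $z_j$ stores a codeword and $y_j$ asserts that it is a true one.

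Let $\psi(r)$ equal $0$, $2r^2$, $1-2(1-r)^2$ and $1$ on $(-\infty,0]$, $[0,\frac12]$, $[\frac12,1]$ and $[1,\infty)$, respectively. Let $H(0)=0$ and $H'(r)=2\min\{r_+,1\}$. Define

$$b_{t,u}(z)=\psi\Big(2-\frac{\|z-v_{t,u}\|}\rho\Big),\qquad \chi_{t,u}(z)=\psi\Big(3-\frac{\|z-v_{t,u}\|}\rho\Big),\qquad \sigma(z)=z\,\psi\Big(2-\frac{\|z\|}6\Big).$$

Stage $t$ has a public *gate* $g_t$ and, for each player $i$, a *pull* $p_{i,t}$:

$$g_t=\psi(3y_{j(t)}-1)\sum_u\chi_{t,u}(z_{j(t)}),\qquad p_{i,t}=a_{j(t)}\big(204-\langle\mu_{i,t},\sigma(z_{j(t)})\rangle\big).$$

The direction of the pull is read from the preceding register:

$$\mu_{i,1}=v_1,\qquad \mu_{i,t}=\sum_u\chi_{t-1,u}(z_{j(t-1)})\,x_i(t-1,u)\quad(t\ge2).$$

Put $\theta=\rho^2/100$. Choose a sufficiently large absolute constant $C_1$, and then a sufficiently large absolute constant $C_2$. Set

$$\Gamma_\ell=C_12^{7\ell/8},\qquad W_0=\Gamma_0,\qquad W_{\ell+1}=2W_\ell+3\Gamma_\ell.$$

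Since $\sum_\ell2^{-\ell/8}<\infty$, we have $W_\ell=O(C_12^\ell)$, with a hidden constant independent of $C_1$.

Write $[g;P,Q]=gP+(1-g)Q$. For a leaf $t$, let $h_{i,t}=p_{i,t}$. For a stage $t$ with left and right children $t_L,t_R$ at level $\ell$, let

$$h_{i,t}=\Big[g_{t_R};\ p_{i,t},\ 2\Gamma_\ell+\big[g_{t_L};\ h_{i,t_R},\ W_\ell+\Gamma_\ell+h_{i,t_L}\big]\Big].\tag{3}$$

Descent on $h_{i,t}$ thus works on the left child, then on the right child, and finally on $t$. Player $i$'s loss is

$$f_i=\underbrace{[g_T;\,0,\,\Gamma_D+h_{i,T}]}_{G_i}+\sum_j\Big(\frac{a_j}2\|z_j\|^2-\theta a_jy_j+C_2a_j^2H\big(y_j-\phi_{ij}(z_j)\big)\Big),\tag{4}$$

where $\phi_{ij}=\sum_{t:j(t)=j}\sum_uA_i(t,u)\,b_{t,u}$. The last term penalizes assertions that player $i$'s table rejects. Each $f_i$ depends only on that player's table. Let $f=\frac1n\sum_if_i$.

**Definition 2.** The tables are *regular* if the following hold.

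1. At each $(t,u_t)$, all bits $A_i$ equal $1$ and the shares average to $v_{t+1}$.
2. At every other location, at most one player has $A_i=1$.
3. At every location, $\|x_i\|\le17\sqrt n$ for all $i$, and $\|\frac1n\sum_ix_i\|\le17$.

The random tables are regular with probability at least $0.9$ (Appendix A).

**Proposition 2.** There is an absolute constant $C_3\ge1$ such that, for regular tables:

1. each $f_i$ is $C_3\sqrt n$-smooth;
2. $f(0)-\inf f\le C_3T$ and $\|\nabla f_i(0)\|^2\le C_3T$;
3. if $\|\nabla f(w)\|\le\theta/2$, then $\|z_{j(T)}-v_T\|<2\rho$, so $w$ determines $u_T$.

*Sketch of Proof:* A gate of level $\ell$ changes the loss by $O(2^\ell)$ over a distance of order $2^{\ell/2}$, so its curvature does not grow with $\ell$. At a nearly stationary point, the gaps $\Gamma_\ell$ force the relevant gates close to $0$ or $1$. If the root gate is closed, a single pull then dominates and leaves a large gradient. Appendix D gives the full proof. ∎

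### C. Optimal Communication Cost

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. If $K\ge C\sqrt I$ and $d\ge C\ln^2K$, then every $\varepsilon$-protocol uses:

1. at least $c\,d\sqrt NK$ uplink bits, however much D2D communication it uses;
2. at least $c\,d\sqrt IK$ uplink and D2D bits in total;
3. at least $cK$ global aggregations, provided that it uploads at most $\exp(cd/\ln K)$ bits.

*Sketch of Proof:* After rescaling, Assumption 1 permits $T=\Theta(K/\sqrt n)$ stages, and these cost $\Omega(ndT)$ bits. The three claims use $n=N$, $n=I$ and $n=2$, respectively. Appendix E gives the full proof. ∎

**Theorem 2.** If $K\ge\sqrt I$, then Algorithm 1, stopped if it exceeds its bit budgets, is an $\varepsilon$-protocol. It uses $O(d\sqrt NK)$ uplink bits, $O(d\sqrt IK)$ bits in total, and $O(K)$ global aggregations.

*Sketch of Proof:* Each of the three timescales adds $O(\varepsilon^2)$ to the variance of the gradient estimate. After initialization, each message takes $O(d)$ bits in expectation. Appendix F gives the full proof. ∎

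**Remark 1.** Sampling one device per cluster, as in TT-HF, saves a factor $s$ per aggregation over full participation. When the best clustered protocol is compared with the best star protocol, the uplink saving is $\Theta(\sqrt s)$. D2D links do not change the order of the total number of bits or of the number of aggregations.

## IV. Implications for Energy and Gradient Queries

**Communication energy:** Let an uplink bit cost $E_{\rm Glob}$ and a D2D bit cost $E_{\rm D2D}\le E_{\rm Glob}$.

**Corollary 1.** Under the conditions of Theorem 1, the least worst-case energy of an $\varepsilon$-protocol is

$$\Theta\Big(\big(E_{\rm Glob}\sqrt N+E_{\rm D2D}\sqrt I\big)\frac{d\beta\Delta}{\varepsilon^2}\Big).$$

*Proof.* The energy is at least $E_{\rm Glob}$ times the uplink count. It is also at least $E_{\rm D2D}$ times the total count. Now apply Theorems 1 and 2. ∎

**Gradient queries:** A *local oracle* returns any information determined by the function in an arbitrarily small neighborhood of the query point.

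**Corollary 2.** Let $K\ge C$ and $d\ge C\ln^2K$. Any randomized local-oracle algorithm that finds an $\varepsilon$-stationary point of every $\beta$-smooth function with initial gap at most $\Delta$, with probability at least $2/3$, makes $\Omega(K)$ queries.

*Proof.* Take $n=2$, set all decoys to zero, and set both planted shares equal to $v_{t+1}$. These tables are regular. Rescale as in Appendix E, so that $T=\Theta(K)$.

A query can be answered by testing at most one location $(t,u)$ per register, where a correct guess reveals $u_{t+1}$. Give the algorithm $u_1,\dots,u_k$ before its $k$th query. Consider the run in which this query's guesses about stages beyond $k$ are all declared wrong. Those guesses are independent of the corresponding pointers. Over $T-2$ queries, this run therefore differs from the real one with probability at most $T(2D+1)e^{-30m_*}$. Its output is independent of $u_T$, so Proposition 2 completes the proof. ∎

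## V. Conclusion

We determined the communication cost of smooth non-convex federated learning over D2D clusters, up to constant factors. In the worst case, no use of local training, consensus or coding improves the order of the costs of nested cluster sampling.

Our constants are not optimized, and the hard losses are artificial. The optimal cost under small gradient diversity, or for specific neural architectures, remains open.

## Appendix A: Preliminaries

**Transcripts.** A player's input and private randomness are *consistent* with a transcript if the player would write its own parts of the transcript when shown the earlier parts. A transcript occurs exactly when every player is consistent with it. Independent inputs therefore remain independent given the transcript.

**Regularity.** Condition 1 of Definition 2 holds by construction. Condition 2 fails with probability at most

$$\sum_tM_t\binom n2e^{-40m_t}\le Tn^2e^{-10m_*}.$$

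For $t<T$, the successor of stage $t$ has level $0$ or $\ell(t)+1$. Hence $m_{t+1}\ge m_t/3$, and this also holds for $t=T$. A standard Gaussian vector in $\mathbb R^{m_{t+1}}$ has norm above $16\sqrt{m_{t+1}}$ with probability at most $e^{-225m_{t+1}/2}\le e^{-37m_t}$.

Each share is a point of the unit ball plus a centered Gaussian of covariance at most $(n/m_{t+1})\mathrm{Id}$. Each average of shares is such a point plus a centered Gaussian of covariance at most $\mathrm{Id}/m_{t+1}$. So condition 3 fails with probability at most $2T(n+1)e^{-7m_*}$. By (1), the tables are regular with probability at least $0.9$.

**Elementary bounds.** We have $0\le\psi'\le2$ and $(\psi')^2=8\min\{\psi,1-\psi\}$. Also $\|\sigma\|\le12$. The Jacobian $J_\sigma(z)$ is symmetric, has norm at most $5$, and is the identity for $\|z\|\le6$. Within one register, the functions $\chi_{t,u}$ have disjoint closed supports.

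**The decision tree.** Unrolling (3) expresses $G_i$ as the expected value of a random walk down a decision tree. At a *test* $[g_t;P,Q]$, the walk passes to $P$ with probability $g_t$, and otherwise fails and goes to $Q$. Each gate occurs in one test, and each pull occurs at one terminal. We use three properties.

- **(T1)** Along a path, the levels of the tests never increase, and each register is tested at most once.
- **(T2)** The path to pull $t$ fails test $g_t$ and, for $t\ge2$, passes test $g_{t-1}$.
- **(T3)** For regular tables, consider the averaged function $G=\frac1n\sum_iG_i$. At a test $g_t$ of level $\ell$, the gap $\Upsilon_t=Q-P$ lies in $[\Gamma_\ell,W_{\ell+1}]$ at every $w$.

For (T2), if $t$ is internal then $t-1=t_R$. If $t$ is a leaf, take its lowest ancestor that is a right child, possibly $t$ itself. Then $t-1$ is the left sibling of that ancestor, and (3) shows that its test is passed.

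For (T3), an averaged pull lies in $[0,408a_{j(t)}]$. For large $C_1$, induction in (3) puts the average of $h_{i,t}$ in $[0,W_{\ell(t)}]$, and the bounds on the gaps follow.

## Appendix B: Proof of Lemma 1

Let $k=n-1$. For nonnegative, bounded, integrable functions $\varphi_1,\dots,\varphi_k$ on $\mathbb R^m$,

$$\sup\,(\varphi_1*\dots*\varphi_k)\le(e/k)^{m/2}\prod_l\|\varphi_l\|_1^{1-1/k}(\sup\varphi_l)^{1/k}.\tag{5}$$

This is trivial for $k=1$. For $k\ge2$, put $p=k/(k-1)$. The sharp Young inequality [18] gives

$$\|\varphi_1*\dots*\varphi_k\|_\infty\le(p^{k-1}/k)^{m/2}\prod_l\|\varphi_l\|_p.$$

The convolution is continuous and $p^{k-1}\le e$, so interpolation gives (5). This derivation follows [19].

Write $v_u$ for the point with index $u$, and $\varphi$ for the standard Gaussian density. Multiply all shares by $\sqrt{m/n}$. Given $U=u$, they are then independent standard Gaussians conditioned to have sum $S_u=\sqrt{nm}\,v_u$. The density of the unconditioned sum satisfies $\varphi^{*n}(S_u)\ge(2\pi en)^{-m/2}$.

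Let $q_l(\Pi,x)$ be the probability that player $l$ with share $x$ is consistent with $\Pi$. Put $\bar q_l(\Pi)=\int q_l(\Pi,x)\varphi(x)\,dx$. Then $\sum_\Pi\prod_l\bar q_l(\Pi)=1$, because the product is the law of the transcript under independent Gaussian inputs.

Suppose that player $i$ forms the list. Let $\alpha_u(\Pi,x)$ be the probability that the list contains $u$, given the transcript and this player's share. Then $\sum_u\alpha_u\le\Lambda$, and the success probability is

$$\frac1M\sum_{u,\Pi}\int\alpha_u(\Pi,x)\,q_i(\Pi,x)\,\varphi(x)\,\frac{\big(\mathop{*}_{l\ne i}q_l(\Pi,\cdot)\varphi\big)(S_u-x)}{\varphi^{*n}(S_u)}\,dx.$$

By (5), this is at most

$$\frac\Lambda M\,e^m\Big(\frac nk\Big)^{m/2}\sum_\Pi\Big(\prod_l\bar q_l(\Pi)\Big)^{1-1/k}.$$

There are at most $2^{km}$ transcripts, so Hölder's inequality bounds the sum by $2^m$. Finally, $n/k\le2$ and $e^m2^{3m/2}\le e^{3m}$. ∎

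## Appendix C: Proof of Proposition 1

Let $\mathbb P_k$ be the distribution in which only stages $1,\dots,k$ have planted entries and all other entries are decoys. The actual distribution is $\mathbb P_T$. Write $E_t=(E_{t,i})_i$ for the planted entries of stage $t$, and put

$$Z_k=(u_1,\dots,u_k,E_1,\dots,E_{k-1}).$$

Append an empty phase $T$. Let $\Pi_k$ be the transcript after phase $k$, with $\Pi_1$ empty.

We compare two laws of $(Z_k,\Pi_k,u_{k+1},E_k)$. The first is its law under $\mathbb P_k$. The second, $\mathbb Q_k$, draws $(Z_k,\Pi_k)$ from $\mathbb P_{k-1}$ and independently draws $(u_{k+1},E_k)$ according to (2). Let $\epsilon_k$ be their total variation distance. Clearly $\epsilon_1=0$. We will prove that

$$\epsilon_k\le\epsilon_{k-1}+3ne^{-m_*}\qquad(2\le k\le T).\tag{6}$$

Write $m=m_k$. Let $\nu$ be the law of a decoy at stage $k$, and let $\nu^*$ be the marginal law of $E_{k,i}$. By construction, $\nu\ge e^{-20m}\nu^*$.

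**(Part I) The lists.** Under $\mathbb P_{k-1}$ and given $Z_k$, all remaining entries are independent decoys. Let $q_i$ be the probability, over player $i$'s decoys, that it is consistent with $\Pi_k$. Let $r_{i,u}(\xi)$ be the same probability with its entry $(k,u)$ fixed to $\xi$, divided by $q_i$. Thus $r_{i,u}$ is the posterior density of that entry with respect to $\nu$. Define

$$L_i=\Big\{u:\int(1-r_{i,u})_+\,d\nu^*>e^{-m}\Big\}.$$

Since $r\ln r-r+1\ge\frac12(1-r)_+^2$, each $u\in L_i$ satisfies $\mathrm{KL}(r_{i,u}\nu\,\|\,\nu)\ge\frac12e^{-22m}$. Relative entropy with respect to a product measure is superadditive, so these divergences sum to at most $\ln(1/q_i)$.

The conditional probability of the transcript is $\prod_iq_i$, and there are at most $2^{e^m/2}$ transcripts. Hence $\prod_iq_i\ge\exp(-e^m)$ except with probability at most $\exp(-e^m/2)\le e^{-m}$. Outside this exceptional event, every list has size at most $\Lambda=2e^{23m}$.

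**(Part II) The lists miss $u_k$.** The list $L_i$ is a function of:

- $Z_{k-1}$ and $\Pi_{k-1}$;
- player $i$'s entry $E_{k-1,i}$;
- the blackboard bits of phase $k$, and player $i$'s own simultaneous message.

Indeed, these determine its planted entries and its set of consistent inputs. The other players' simultaneous messages in phase $k$ do not affect that set.

Under $\mathbb P_{k-1}$, condition on $(Z_{k-1},\Pi_{k-1},u_k,E_{k-1})$. The players' remaining entries are independent across players. Each player can sample its own privately from $(Z_{k-1},\Pi_{k-1},E_{k-1,i})$. If consistency has probability zero, let it sample arbitrarily. Phase $k$ is therefore a private-randomness protocol on the shares in $E_{k-1}$, with public parameters $(Z_{k-1},\Pi_{k-1})$.

Replace the law of the conditioning variables by $\mathbb Q_{k-1}$. This changes any probability by at most $\epsilon_{k-1}$, and makes the public parameters independent of $(u_k,E_{k-1})$. Apply Lemma 1 to each player, replacing lists longer than $\Lambda$ by the empty list. Together with Part I, this gives

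$$\mathbb P_{k-1}\Big(u_k\in\bigcup_iL_i\Big)\le\epsilon_{k-1}+2ne^{-4m}+e^{-m}.\tag{7}$$

**(Part III) Closing the induction.** The absolutely continuous part of the first law has density $\prod_ir_{i,u_k}(E_{k,i})$ with respect to $\mathbb Q_k$. For nonnegative numbers $r_i$,

$$\Big(1-\prod_ir_i\Big)_+\le\min\Big\{1,\sum_i(1-r_i)_+\Big\}.$$

Under $\mathbb Q_k$, each $E_{k,i}$ has law $\nu^*$ and is independent of $(Z_k,\Pi_k)$. Therefore

$$\epsilon_k=\mathbb E_{\mathbb Q_k}\Big(1-\prod_ir_{i,u_k}(E_{k,i})\Big)_+\le\mathbb P_{k-1}\Big(u_k\in\bigcup_iL_i\Big)+ne^{-m}.$$

Combining this with (7) proves (6).

Finally, let $\hat u$ be a function of $\Pi_{T-1}$. Under $\mathbb Q_{T-1}$ it is independent of $u_T$. By (1) and (6),

$$\mathbb P_T(\hat u=u_T)\le\epsilon_T+\mathbb P_{T-1}(\hat u=u_T)\le\epsilon_T+\epsilon_{T-1}+1/M_T\le0.1.\qquad∎$$

## Appendix D: Proof of Proposition 2

**(Part I) Smoothness.** Differentiate along a line with unit direction. Let $e_\ell$ be the norm of the component of this direction in the registers of level $\ell$, so that $\sum_\ell e_\ell^2\le1$. Second derivatives are understood almost everywhere.

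By disjointness of supports, a gate of level $\ell$ satisfies $|g'|=O(2^{-\ell/2}e_\ell)$ and $|g''|=O(2^{-\ell}e_\ell^2)$. Since $a_{j(t-1)}\ge a_{j(t)}/\sqrt2$, each pull has first and second derivatives $O(\sqrt n)$. The two branches of a level-$\ell$ test in $G_i$ have magnitude $O(\sqrt n\,2^\ell)$. We have

$$[g;P,Q]'=[g;P',Q']+g'(P-Q),$$

$$[g;P,Q]''=[g;P'',Q'']+2g'(P'-Q')+g''(P-Q).$$

The brackets on the right are convex combinations, so constants do not multiply when these identities are unrolled. By (T1), a branch of a level-$\ell$ test has first derivative $O(\sqrt n)\big(1+\sum_{k\le\ell}2^{k/2}e_k\big)$. It follows that

$$|G_i''|=O(\sqrt n)\Big(1+\sum_\ell e_\ell^2+\sum_\ell2^{-\ell/2}e_\ell+\sum_{k\le\ell}2^{(k-\ell)/2}e_ke_\ell\Big)=O(\sqrt n).$$

The other terms of (4) act on disjoint blocks. Each is $O(1)$-smooth in $w$, because $H'$, $H''$ and the first two derivatives of $\phi_{ij}$ are bounded. A two-sided bound on second derivatives along all lines gives the same Lipschitz bound on the gradient. This proves claim 1.

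**(Part II) Initial conditions.** We have $f(0)=G(0)\le\Gamma_D+W_D=O(T)$, and $G\ge0$ everywhere. Since $0\le\phi_{ij}\le1$, the summand of register $j$ in (4) is at least $-2\theta a_j$. Hence $f(0)-\inf f=O(T)$.

Near $w=0$ all gates vanish, so $G_i$ is a constant plus the public pull $p_{i,1}$. The penalties have zero gradient at $0$. Thus $\|\nabla f_i(0)\|^2=O(D)$, which proves claim 2.

**(Part III) Open gates hold true codewords.** Suppose that $\|\nabla f(w)\|\le\theta/2$. Let $\omega_t$ be the probability that the walk reaches test $g_t$, and $\omega'_t$ the probability that it ends at pull $t$. For a register $j$ of level $\ell$, define

$$P_j=\frac{3\psi'(3y_j-1)}{a_j}\sum_{t:j(t)=j}\omega_t\Upsilon_t\sum_u\chi_{t,u}(z_j),\qquad \lambda_j=\frac{C_2a_j}n\sum_iH'\big(y_j-\phi_{ij}(z_j)\big).$$

The derivative of $f$ in the coordinate $a_jy_j$ is $\lambda_j-\theta-P_j$. Therefore

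$$|\lambda_j-\theta-P_j|\le\theta/2.\tag{8}$$

By (T3), $0\le P_j\le6W_{\ell+1}/a_j=O(C_1a_j)$. For large $C_2$, it follows that $0<\lambda_j\le C_2a_j/12$. This has two consequences.

- **(a)** We have $y_j>\min_i\phi_{ij}(z_j)$.
- **(b)** If $y_j\ge\frac13$, then $\|z_j-v_t\|<2\rho$ for a true codeword $v_t$ of register $j$. Moreover, all $\phi_{ij}(z_j)$ equal $b_{t,u_t}(z_j)$, which lies in $[y_j-\frac1{24},y_j)$.

Statement (a) follows from $\lambda_j>0$. For (b), if at least half of the values $\phi_{ij}(z_j)$ were zero, then $\lambda_j\ge C_2a_j/3$. So at least two of them are positive, and regularity forces the location to be planted. The interval then follows from $0<H'(y_j-b_{t,u_t}(z_j))\le\frac1{12}$.

Derivatives of the functions $\chi$ contribute nothing to $\nabla f(w)$. If $y_j\ge\frac13$, these functions are locally constant at $z_j$, by (b). If $y_j<\frac13$, all gates of register $j$ vanish near $w$. By (T2), so do the weights of all pulls whose direction is read from that register.

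By (b) and (T2), every pull with $\omega'_t>0$ has $\frac1n\sum_i\mu_{i,t}=v_t$. The gradient in the block $a_jz_j$ therefore gives

$$\Big\|z_j-J_\sigma(z_j)\sum_{t:j(t)=j}\omega'_tv_t+\xi_j\Big\|\le\frac\theta2,\tag{9}$$

where

$$\xi_j=-\frac{C_2a_j}n\sum_iH'\big(y_j-\phi_{ij}(z_j)\big)\nabla\phi_{ij}(z_j),\qquad \|\xi_j\|\le\frac{2\lambda_j}\rho.$$

We claim that $P_j\le1$ for every $j$. If $P_j>0$, then $y_j\in(\frac13,\frac23)$. By (b), the common value of the $\phi_{ij}(z_j)$ lies in $(\frac7{24},\frac23)$, where its gradient has norm at least $1/\rho$. Thus $\|\xi_j\|\ge\lambda_j/\rho$. Also $\|z_j\|\le2$, so $J_\sigma(z_j)$ is the identity. Now (9) gives $\lambda_j\le4\rho$, and (8) gives $P_j\le1$.

**(Part IV) One path dominates.** Define the *main path* by passing each test exactly when $g_t\ge\frac12$. Put $\delta_\ell=2^\ell/\Gamma_\ell^2=2^{-3\ell/4}/C_1^2$.

Consider a level-$\ell$ test on this path with $\omega_t\ge\frac12$ and $0<g_t<1$, and let $j=j(t)$. By (b), $g_t=\psi(3y_j-1)$. Hence

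$$1\ge P_j\ge\frac{3\Gamma_\ell}{2a_j}\sqrt{8\min\{g_t,1-g_t\}},$$

which gives $\min\{g_t,1-g_t\}\le\delta_\ell$. This bound is trivial when $g_t\in\{0,1\}$.

There are at most two tests per level. By induction along the main path, the walk has left it by the end of level $\ell$ with probability at most

$$2\sum_{k\ge\ell}\delta_k\le5\delta_\ell<\tfrac12.\tag{10}$$

The last inequality maintains the hypothesis $\omega_t\ge\frac12$.

**(Part V) The root gate is open.** Suppose that the main path ends at a pull $t$. Let $j=j(t)$ and $\ell=\ell(t)$. By (T2), $g_t<\frac12$. By (10), $\omega'_t\ge1-5\delta_0$. For large $C_1$, inequality (9) then yields

$$\|z_j-J_\sigma(z_j)v_t+\xi_j\|\le\theta/2+50\delta_0\le\rho/2.\tag{11}$$

*Case 1: $\|z_j-v_t\|\le2\rho$.* Here $J_\sigma(z_j)$ is the identity and $\xi_j$ is a nonnegative multiple of $z_j-v_t$. So (11) gives $\|z_j-v_t\|\le\rho/2$, and all $\phi_{ij}(z_j)$ equal $1$. By (a), $y_j>1$. Thus $g_t=1$, a contradiction.

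*Case 2: $\|z_j-v_t\|>2\rho$.* By (b), only one stage can contribute to $P_j$, and it must be some $t'\ne t$ with the same register. By (T1), its test is off the main path, so $\omega_{t'}\le5\delta_\ell$ by (10). For large $C_1$,

$$P_j\le30\,\delta_\ell W_{\ell+1}/a_j=O(2^{-\ell/4}/C_1)\le\theta.$$

Hence $\lambda_j\le3\theta$ and $\|\xi_j\|\le6\theta/\rho\le\rho/2$. By (11), $\|z_j-J_\sigma(z_j)v_t\|\le\rho$. This implies $\|z_j\|<6$, so $J_\sigma(z_j)$ is the identity and $\|z_j-v_t\|\le\rho$. This is again a contradiction.

The main path therefore ends at the only terminal that is not a pull. Thus $g_T\ge\frac12$, and (b) proves claim 3. ∎

## Appendix E: Proof of Theorem 1

Let $2\le n\le I$ and $\varepsilon_0=\theta/2$. Choose the largest $T=2^{D+1}-1$ satisfying

$$T\le\frac{\varepsilon_0^2K}{C_3^2\sqrt n}.$$

For large $C$, we have $D\ge2$, $T=\Theta(K/\sqrt n)$ and $m_*\ge d/(30\ln K)$. Since $n\le K^2$ and $T\le K$, the hypothesis $d\ge C\ln^2K$ implies (1).

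Give player $i$ the loss

$$\tilde f_i(w)=\frac{\varepsilon\lambda}{\varepsilon_0}f_i(w/\lambda),\qquad \lambda=\frac{C_3\sqrt n\,\varepsilon}{\beta\varepsilon_0}.$$

For regular tables, Proposition 2 shows that these losses satisfy Assumption 1. It also shows that every $\varepsilon$-stationary point of their average determines $u_T$.

Run an $\varepsilon$-protocol on these losses. On inadmissible inputs, extend it arbitrarily and stop it at its budget. It identifies $u_T$ with probability at least $0.9\cdot\frac23=0.6$. Fix its randomness so that this remains true.

For claim 1, take $n=N$ and give all devices of a cluster the same loss. Downlink messages are functions of earlier uplink bits, and D2D messages are internal to a player. The uplink bits therefore form a blackboard protocol. For claim 2, take $n=I$ and write every uplink and D2D bit on the blackboard.

In both cases, a protocol with at most $(n-1)\sum_{k=2}^{T-1}m_k$ bits can be cut into the phases of Proposition 1, with empty simultaneous rounds. Its length is at most $e^{m_*}/2$ by (1), so it would succeed with probability at most $0.1$. The stages $2,\dots,T-1$ include $2^D-1$ leaves. The number of bits must therefore exceed

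$$(n-1)(2^D-1)\lfloor d/10\rfloor=\Omega(ndT)=\Omega(d\sqrt nK).$$

For claim 3, use the construction with $n=2$ and with $\beta/3$ in place of $\beta$. Split the clusters into groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=\lceil N/2\rceil$. Give every device of group $i$ the loss $\frac N{2N_i}\tilde f_i$. The multiplier is at most $3/2$, so Assumption 1 holds, and the global loss is $(\tilde f_1+\tilde f_2)/2$.

Each aggregation is one simultaneous round between the two groups. For small $c$, we have $\exp(cd/\ln K)\le e^{m_*}/2$. Proposition 1 then requires more than $T-2=\Omega(K)$ aggregations. ∎

## Appendix F: Proof of Theorem 2

**(Part I) Accuracy.** One step changes each local gradient by at most $\gamma$. Every sampling or rounding error has conditional mean zero when it is created, so distinct errors are orthogonal in $L^2$. A message $\mathcal Q_a(x)$ with $\|x\|\le a$ has second moment at most $2a^2$.

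Let $\hat F_c$ be the mean loss of cluster $c$. When $\tau$ divides $k$, the error in $\hat g_c$ comes from one execution of step 1 and fewer than $b$ executions of step 2. Thus

$$\mathbb E\|\hat g_c-\nabla\hat F_c(w^k)\|^2\le\frac{\tau^2b^2\gamma^2}s+b\cdot\frac{2\tau^2\gamma^2}b\le6\tau^2\gamma^2.\tag{12}$$

Average over the clusters, and add the errors from the latest step 3 and from fewer than $\tau$ executions of step 4. For every $k$,

$$\mathbb E\|\hat g^k-\nabla F(w^k)\|^2\le\frac{7\tau^2\gamma^2}N+\tau\cdot\frac{2\gamma^2}\tau\le30\gamma^2.$$

Smoothness gives

$$F(w^{k+1})\le F(w^k)-\frac\gamma\beta\Big(\|\nabla F(w^k)\|-2\|\hat g^k-\nabla F(w^k)\|\Big)+\frac{\gamma^2}{2\beta}.$$

Summing over $k$ and taking expectations, we obtain

$$\mathbb E\|\nabla F(\hat w)\|\le\frac{\beta\Delta}{\gamma R}+12\gamma\le13\gamma=\frac\varepsilon{10}.$$

**(Part II) Cost.** A lattice vector $x\in(a/\sqrt d)\mathbb Z^d$ can be encoded in $O(d(1+\|x\|/a))$ bits, using signs and unary magnitudes. Each message in steps 2 and 4 therefore takes $O(d)$ bits.

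In steps 1 and 3, send the difference from the previous message of the same kind on that link. In step 1 this difference has norm at most $3\tau b\gamma$. In step 3 it has expected norm $O(\tau\gamma)$, by (12). These messages therefore take $O(d)$ bits in expectation.

At $k=0$, we have $\|\nabla F_i(0)\|=O(\gamma\sqrt R)$. Initialization thus costs $O(d(I+\sqrt{IR}))$ D2D bits and $O(d(N+\sqrt{NR}))$ uplink bits in expectation.

After initialization, the number of uplink messages is $O(R\tau+RN/\tau)=O(R\sqrt N)$. The number of D2D messages is

$$O\Big(\frac{RI}{\tau b}+\frac{RNb}\tau+R\tau\Big)=O(R\sqrt I).$$

Since $R=\Theta(K)$ and $K\ge\sqrt I$, the expected costs have the claimed orders. Stop the algorithm before either bit count exceeds ten times its bound. By Markov's inequality, the probability of stopping early or returning an inaccurate model is at most $3/10$. ∎
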